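\documentclass[11pt]{article}
\usepackage{fullpage,microtype,booktabs,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sm}{\mathrm{softmax}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\pbase}{\pi_{\mathrm{base}}}
\newcommand{\pexp}{\pi_{\mathrm{exp}}}

\title{Sharp Rates for Multi-Objective and Multi-Group RLHF\\ with Unknown Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
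\maketitle

\begin{abstract}
In multi-group Reinforcement Learning with Human Feedback (RLHF), one policy serves several groups, each of which combines the objectives through its own weighted $p$-mean. Xiong and Singh showed that the rewards and the weights can be learned together from $T$ rounds of feedback, with error $\tO(T^{-1/2})$ for consensus and $\tO(T^{-1/2q})$ for malfare of order $q$. Their constants grow exponentially in the inverse KL coefficient. In this work we determine the optimal exponent of $T$. For both problems and every $q\ge1$, the worst-case rate is $T^{-1/2}$ when $p\ge0$ and $T^{-1/(2-2p)}$ when $p<0$, and it is attained with constants that do not involve the KL coefficient. When the groups cannot all be satisfied, malfare is learned faster, at the optimal rate $T^{-1/\max\{2-p,\,1-2p\}}$. If in addition all weights are positive, the malfare error is $\tO(1/T)$ for every $p$ and $q$, while the consensus error can remain of order $T^{-1/2}$. We also weaken the reward gap assumption, show that it cannot be dropped in general, and prove a fast rate for offline data. The main tool is a sharp estimate of how the projection onto a target set moves with the weights.
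\end{abstract}

\section{Introduction}

A language model is judged on several objectives at once, and its users disagree about how much each one matters. \citet{xs} proposed a geometric model of this situation. Each group has a target set: the reward vectors whose weighted $p$-mean exceeds a threshold. The \emph{consensus} problem minimizes the distance from the policy's KL-regularized reward vector to the intersection of these sets. The \emph{malfare} problem minimizes a weighted $\ell_{2q}$ norm of the distances to the individual sets. In the online setting, the weights are unknown and must be inferred from the objectives that each group chooses to report.

\paragraph{Worst-Case Rates}
The online theorems of \citet[Theorems 5.4 and 5.5]{xs} bound the suboptimality after $T$ rounds by
\begin{equation}\label{eq:old}
\gamma_0^{-1}\,\mathrm{poly}\big(e^{1/\beta},\kappa,1/p,N,m,d,e^B,R\big)\cdot
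\begin{cases}\tO(T^{-1/2})&\text{for consensus,}\\ \tO(T^{-1/2q})&\text{for malfare with integer }q.\end{cases}
\end{equation}
Here $\beta$ is the KL coefficient, $\kappa$ is a density ratio between two fixed policies, and $\gamma_0$ is a reward gap required of every objective. The other symbols are defined in Section~\ref{sec:prelim}. The malfare bound also depends on the smallest group weight. It needs about $\epsilon^{-2q}$ rounds to certify accuracy $\epsilon$, so it deteriorates quickly as more attention is paid to the worst-served group. No lower bound accompanies these results.

\begin{center}\textbf{\textit{Question 1: What is the optimal rate, and must it depend on $q$, $\beta$ and $\kappa$?}}\end{center}

We show that none of these three parameters is needed. The exponent $p$ does matter: once $p<0$, no learner attains $T^{-1/2}$ in the worst case.

\paragraph{Fast Rates}
With one objective, KL regularization allows error $\tO(1/T)$ \citep{zhao24,zhao25}. The multi-group problem has two new obstacles. Its objective is not smooth, and the objective itself must be learned.

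\begin{center}\textbf{\textit{Question 2: When can multi-group RLHF be learned faster than $T^{-1/2}$?}}\end{center}

The answer is governed by the projection onto a target set, viewed as a function of the weights. We find the H\"older exponent of this map for a single group, which settles the malfare rate when the groups cannot all be satisfied. Projections onto intersections are less stable. As a result, consensus can be the harder problem, although \eqref{eq:old} suggests the reverse. Our contributions are as follows.

\begin{itemize}
\item We give one algorithm for both problems, all real $q\ge1$ and all $p\le1$. For $p\ge0$ its error is $\tO(T^{-1/2})$. The bound is free of $q$, $\beta$, $\kappa$, $1/p$ and the group weights, is logarithmic in the number of groups, and holds for every iterate (Theorem~\ref{thm:slow}).
\item When the optimal malfare is positive, the same algorithm has error $\tO(T^{-1/\max\{2-p,1-2p\}})$, and error $\tO(1/T)$ if all weights are positive (Theorem~\ref{thm:fast}). With known weights and $M$ offline comparisons, a positive optimal value gives error $\tO(1/M)$ for both problems (Theorem~\ref{thm:off}).
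\item We prove lower bounds that match the online exponents (Theorem~\ref{thm:lower}). We also show that no gap is needed when the groups can all be satisfied (Theorem~\ref{thm:nogap}), and that without a gap the general problem is not learnable.
\end{itemize}

\section{Related Works}

\paragraph{KL-Regularized RLHF}
For a single reward, \citet{zhao24,zhao25} obtained fast rates from the fact that regularized suboptimality is quadratic in the reward error. \citet{wu25} and \citet{wang26} proved such rates for greedy sampling, with constants exponential in $1/\beta$. \citet{ji26} described the transition between fast and slow rates in multi-armed bandits. We use the same quadratic principle. Our data collection also borrows known ideas. Using one response to exploit and the other to explore follows \citet{xiong24}, and querying the most uncertain action at each context follows \citet{zanette21}. We analyze the reward estimate as in \citet{zhu23}, using the inequality of \citet{ay11}.

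\paragraph{Multi-Objective RLHF}
\citet{shi24} solve linear aggregation by combining per-objective policies at decoding time. \citet{zhong24} give offline guarantees for known nonlinear welfare functions, and \citet{lin26} obtain $\tO(\epsilon^{-2})$ sample complexity for known concave utilities in linear MDPs. The closest work is \citet{xs}, whose algorithm MOPO builds on the approachability method of \citet{yu21}. The two objectives and the feedback model used here are theirs, and we know of no later improvement of their guarantees. Table~\ref{tab} compares the rates.

\paragraph{Learning Preference Aggregation}
Power-mean malfare is due to \citet{cousins21}. \citet{pardeshi24} learn power-mean welfare functions from observed utility vectors and bound the prediction error. Our concern is the quality of the policy optimized against the learned aggregation.

\begin{table}[t]\centering\small
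\caption{Online rates in $T$, up to logarithms, with a fixed reward gap. $D^*$ is the optimal value and $\alpha_{\min}$ the smallest weight. In this table ``$>0$'' means bounded below by a constant.}\label{tab}
\medskip
\begin{tabular}{llccc}\toprule
Problem & Regime & \citet{xs} & This paper & Optimal\\\midrule
Consensus & $0<p\le1$ & $T^{-1/2}$ & $T^{-1/2}$ & every $p$\\
Malfare & $0<p\le1$ & $T^{-1/2q}$ & $T^{-1/2}$ & every $p$\\
Both & $p\le0$ & see Section~\ref{sec:lower} & $T^{-1/(2-2p)}$ & every $p$\\
Malfare & $D^*>0$, $-1\le p\le1$ & $T^{-1/2q}$ if $p>0$ & $T^{-1/(2-p)}$ & every $p$\\
Malfare & $D^*>0$, $p<-1$ & see Section~\ref{sec:lower} & $T^{-1/(1-2p)}$ & every $p$\\
Malfare & $D^*>0$, $\alpha_{\min}>0$ & $T^{-1/2q}$ if $p>0$ & $T^{-1}$ & at $p=1$\\
Consensus & $D^*>0$, $\alpha_{\min}>0$ & $T^{-1/2}$ if $p>0$ & $T^{-1/2}$ & at $p=1$\\\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Notations}\label{sec:prelim}

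We work in the model of \citet{xs}. Prompts and responses lie in finite sets $\mathcal X$ and $\mathcal Y$, whose sizes appear in none of our bounds. The prompt distribution $\rho$ and the reference policy $\pref$ have full support. As in their analysis, the learner can evaluate expectations under $\rho$. We write $\EE_\pi$ for the expectation over $x\sim\rho$ and $y\sim\pi(\cdot\mid x)$, and KL divergences between policies are averaged over $x\sim\rho$. An unmarked norm is Euclidean, $\Pi_A$ is the Euclidean projection onto $A$, $\circ$ is the entrywise product, and vector inequalities are entrywise.

There are $m\ge2$ objectives with rewards $r_i^*=\langle\theta_i^*,\phi_i\rangle$. The features $\phi_i(x,y)\in\RR^d$ are known and have norm at most $1$. For known constants $B\ge1$ and $C$ and a known policy $\pbase$,
\[
\theta_i^*\in\Theta_i=\big\{\theta:\ \|\theta\|\le B,\quad 0\le\langle\theta,\phi_i\rangle\le B\text{ everywhere},\quad \EE_{\pbase}\langle\theta,\phi_i\rangle=C\big\}.
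\]
The parameter $\kappa$ in \eqref{eq:old} is $\max_{x,y}\pbase(y\mid x)/\pref(y\mid x)$.

\subsection{Multi-Objective Learning}

For $\beta>0$, the reward vector $S(\pi)\in\RR^m$ has entries $S_i(\pi)=\EE_\pi r_i^*-\beta\KL(\pi\|\pref)$. Let $h_p(s)=(s^p-1)/p$ and $h_0(s)=\log s$, with $h_p(0)=-\infty$ for $p\le0$. A weight vector $\alpha$ in the simplex $\Delta_{m-1}$, an exponent $p\le1$ and a threshold $c>0$ define the target set
\[
W^\alpha_{p,c}=\Big\{z\in\RR^m_{\ge0}:\ \sum_{i:\alpha_i>0}\alpha_ih_p(z_i/c)\ge0\Big\}.
\]
This is the set where the weighted $p$-mean of $z$ is at least $c$. For $p=-\infty$ the target set is $\{z:\min_iz_i\ge c\}$, whatever the weights.

\subsection{Multi-Group Learning}

Group $n\in[N]$ has the target set $W^{(n)}$ with parameters $\alpha^{(n)},p^{(n)},c^{(n)}$. Given a real $q\ge1$ and group weights $\zeta_n>0$ summing to one, the consensus and malfare objectives are, respectively,
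\[
D(\pi)=\dist\Big(S(\pi),\bigcap_nW^{(n)}\Big),\qquad
D(\pi)=\Big(\sum_n\zeta_n\,\dist\big(S(\pi),W^{(n)}\big)^{2q}\Big)^{1/2q}.
\]
They coincide when $N=1$. In either case $\pi^*$ denotes a minimizer and $D^*=D(\pi^*)$. Thus $D^*>0$ means that no policy satisfies all groups. In our theorems, $p$ is the smallest finite $p^{(n)}$, or $1$ if there is none, and
\[
p_-=\max\{0,-p\},\quad \nu(p)=\max\{2-p,1-2p\},\quad \alpha_{\min}=\min_{n,i}\alpha^{(n)}_i,\quad R=2\sqrt m\big(B+\max_nc^{(n)}\big).
\]

\paragraph{Feedback}
In the online setting, $\theta_i^*$ and $\alpha^{(n)}$ are unknown. In round $t$ the learner sees $x_t\sim\rho$ and generates responses $y_t,y_t'$. Put
\[
\xi_{t,i}=\phi_i(x_t,y_t)-\phi_i(x_t,y_t'),\qquad X_{t,i}=|\langle\theta_i^*,\xi_{t,i}\rangle|.
\]
Each group independently reports an objective $I_t^{(n)}\sim\sm(\alpha^{(n)}\circ X_t)$. If it reports $i$, it prefers $y_t$ with the Bradley--Terry probability $\sigma(\langle\theta_i^*,\xi_{t,i}\rangle)$, where $\sigma(u)=1/(1+e^{-u})$.

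\paragraph{Reward Gap}
For $f:\mathcal X\times\mathcal Y\to\RR$, define
\[
\osc_xf=\max_yf(x,y)-\min_yf(x,y),\qquad \|f\|_\osc=\big(\EE_x(\osc_xf)^2\big)^{1/2}.
\]
Let $\gamma_i=\|r_i^*\|_\osc$, and let $\gamma$ be the \emph{second smallest} of $\gamma_1,\dots,\gamma_m$. Assumption 5.3 of \citet{xs} requires $\EE|r_i^*(x,y)-r_i^*(x,y')|\ge\gamma_0$ for all $i$, where $y\sim\pi^*$ and $y'\sim\pref$. It implies $\gamma\ge\gamma_0$. Our algorithm is not told $\gamma$, $\alpha_{\min}$ or $D^*$.

\section{Algorithm for Learning Rewards and Weights}

We first give the estimation routine, Algorithm~\ref{alg:est}. It needs two kinds of comparisons. Pairs with an uncertain reward difference reveal the rewards, and pairs with a large reward difference reveal the weights. By the triangle inequality, one endpoint of an informative pair is still informative when compared with an arbitrary response. The first response can therefore come from any policy.

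\begin{algorithm}[ht]
\caption{Reward and Weight Estimation}\label{alg:est}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE For each $i$, let $\hat\theta_{t,i}$ maximize over $\Theta_i$ the likelihood of the preferences of group $1$ in the rounds $s<t$ with $I_s^{(1)}=i$. Set $\hat r_{t,i}=\langle\hat\theta_{t,i},\phi_i\rangle$ and $\Sigma_{t,i}=I+\sum_{s<t:\,I_s^{(1)}=i}\xi_{s,i}\xi_{s,i}^\top$.
\STATE For each $n$, let $\hat\alpha_t^{(n)}$ maximize $\sum_{s<t}\log\sm(\alpha\circ\hat X_s)_{I_s^{(n)}}$ over $\alpha\in\Delta_{m-1}$.
\STATE Observe $x_t$. For each $i$, list a pair $y,y'$ maximizing $\|\phi_i(x_t,y)-\phi_i(x_t,y')\|_{\Sigma_{t,i}^{-1}}$, and a maximizer and a minimizer of $\hat r_{t,i}(x_t,\cdot)$. Let $\pexp^t(\cdot\mid x_t)$ be uniform on this list of $4m$ entries.
\STATE Draw $y_t$ from any policy determined by the past, and independently draw $y'_t\sim\pexp^t(\cdot\mid x_t)$.
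\STATE Receive the feedback and store $\hat X_{t,i}=|\langle\hat\theta_{t,i},\xi_{t,i}\rangle|$ for each $i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Both likelihood problems are convex. We fit the rewards from one group only to shorten the notation. For $\delta\in(0,1)$ and a sufficiently large absolute constant $K_0$, set
\[
L=\log\frac{emNBdT}{\delta},\qquad \eps_t=\frac{K_0\,(me^B)^{5/2}\,dL}{\sqrt t},\qquad \tau_t=\min\Big\{1,\frac{m\eps_t}{\gamma}\Big\}.
\]
Here and below, a positive number divided by zero is $+\infty$.

\begin{theorem}[Estimation]\label{thm:est}
With probability at least $1-\delta$, for all $t\le T$, $i\in[m]$ and $n\in[N]$,
\[
\|\hat r_{t,i}-r_i^*\|_\osc\le\eps_t,\qquad \gamma_i\,\big|\hat\alpha^{(n)}_{t,i}-\alpha_i^{(n)}\big|\le\eps_t,\qquad \tfrac12\big\|\hat\alpha_t^{(n)}-\alpha^{(n)}\big\|_1\le\tau_t.
\]
\end{theorem}

\section{General Algorithm for Preference Aggregation}

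Given estimated rewards and weights, let $\hat S$ and $\hat D$ be obtained by substituting them into $S$ and $D$. A \emph{plug-in policy} is any minimizer of the convex function $\hat D$. When the minimum is positive, the proof of Lemma~\ref{lem:plug} shows that this policy is optimal for a single linear aggregation of the estimated rewards. It is then a normalized geometric mean of the per-objective policies, which is the form used by \citet{shi24}.

\subsection{Offline Algorithm}

Here the weights are known. For each objective $i$ we are given $M$ fixed comparisons with independent Bradley--Terry labels. Let $\Sigma_{\mathcal D_i}$ be the average of $\xi\xi^\top$ over their feature differences $\xi$. We fit each reward by maximum likelihood over $\Theta_i$ and return a plug-in policy $\hat\pi$.

\begin{theorem}[Offline]\label{thm:off}
Let $\eps^2=K_0e^{2B}d\log(emM/\delta)/(1+M\min_i\lambda_{\min}(\Sigma_{\mathcal D_i}))$. For both problems, taking $q=1$ for consensus, with probability at least $1-\delta$,
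\[
D(\hat\pi)-D^*\le\min\Big\{2\sqrt m\,\eps,\ \Big(\frac{8qm}{D^*}+\frac{\sqrt m}{\beta}\Big)\eps^2\Big\}.
\]
\end{theorem}

The statistical error in Theorems 5.1 and 5.2 of \citet{xs} is $\tO(M^{-1/2})$. Under the same coverage condition, Theorem~\ref{thm:off} gives $\tO(1/M)$ whenever $D^*>0$.

\subsection{Online Algorithm}

We run Algorithm~\ref{alg:est} and let $\pi^t$ be a plug-in policy for the estimates of round $t$. The next three theorems hold on the event of Theorem~\ref{thm:est}. They therefore hold together, for all $t\le T$, with probability at least $1-\delta$.

\begin{theorem}[Consensus and Malfare]\label{thm:slow}
For both problems,
\[
D(\pi^t)-D^*\le2\sqrt m\,\eps_t+4\sqrt m\,R\,\min\Big\{\Big(\tau_t\log\frac e{\tau_t}\Big)^{1/(1+p_-)},\ \frac{2\tau_t}{\alpha_{\min}}\Big\}.
\]
In particular, if $p\ge0$ then $D(\pi^T)-D^*=\tO\big(\gamma^{-1}m^4e^{5B/2}dR/\sqrt T\big)$.
\end{theorem}

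\begin{theorem}[Fast Rate for Malfare]\label{thm:fast}
For the malfare problem with $D^*>0$,
\[
D(\pi^t)-D^*\le K\,\frac{q^2(1+1/\beta)}{\min\{1,D^*\}^3}\Big(\eps_t^2+\min\Big\{\tau_t^{2/\nu(p)},\ \frac{\tau_t^2}{\alpha_{\min}^2}\Big\}\Big),
\]
where $K$ depends only on $m$, $B$ and the pairs $(p^{(n)},c^{(n)})$. Hence, for $\gamma>0$, the error of $\pi^T$ is $\tO(T^{-1/\nu(p)})$, and it is $\tO(1/T)$ if also $\alpha_{\min}>0$.
\end{theorem}

Without a gap, some weights may be impossible to learn. However, objectives with small $\gamma_i$ have almost equal entries in $S(\pi)$, so moving weight among them has little effect on whether a group is satisfied.

\begin{theorem}[No Gap]\label{thm:nogap}
For both problems and every $\gamma\ge0$,
\[
D(\pi^t)\le mD^*+2m\eps_t+4mR\,(m\eps_t/R)^{1/(2-p)}.
\]
In particular, if $D^*=0$ then the error of $\pi^T$ is $\tO(T^{-1/(4-2p)})$.
\end{theorem}

Two choices of the first response are of interest. With $y_t\sim\pexp^t$, the two responses are independent draws from one policy, as in \citet{xs}. The data then do not depend on $\beta$, $q$, $\zeta$, the exponents or the thresholds, so one run serves all values of these parameters. With $y_t\sim\pi^t$, summing our bounds controls the cumulative regret $\sum_t(D(\pi^t)-D^*)$ of the first response. For $\gamma>0$ it is $\tO(\sqrt T)$ when $p\ge0$, and it is $\mathcal O(\log^3T)$ for malfare with $D^*,\alpha_{\min}>0$. By convexity, our rates also hold for the averaged policy $T^{-1}\sum_t\pi^t$.

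These gains are statistical, and the algorithm differs from MOPO in ways that matter in practice. It fits explicit rewards and minimizes $\hat D$ exactly. It also spends at least one response per round on exploration, which requires maximizing over $\mathcal Y$, whereas MOPO draws both responses from the policies that it averages.

\section{Lower Bounds}\label{sec:lower}

The lower bounds apply to any learner that chooses its comparisons adaptively for $T$ rounds and then returns a policy $\hat\pi$. The learner may even be given the true rewards.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Fix a finite $p\le1$ and $q\ge1$. There is $\kappa_0=\kappa_0(p,q)>0$ with the following property. In each case below, for all sufficiently large $T$ and every learner, there is an instance of the stated kind on which $D(\hat\pi)-D^*\ge\kappa_0\Delta_T$ with probability at least $1/4$.
\begin{enumerate}
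\item[(a)] One group: $\Delta_T=T^{-1/(2+2p_-)}$.
\item[(b)] Malfare with $N\le2$ and $D^*\ge1/2$: $\Delta_T=T^{-1/\nu(p)}$.
\item[(c)] If $p=1$, one group with $D^*\ge1/2$ and $\alpha_{\min}\ge1/5$: $\Delta_T=T^{-1}$.
\item[(d)] If $p=1$, consensus with $N=2$, $D^*\ge1/2$ and $\alpha_{\min}\ge1/5$: $\Delta_T=T^{-1/2}$.
\item[(e)] If $p<1$, one group with $m=3$ and $\gamma=0$: $\Delta_T=1$.
\end{enumerate}
All instances have $\beta=1$, $B=4$, $d=2$, exponents $p^{(n)}=p$ and thresholds in $[1/2,4]$. In (a)--(d), $m=2$, $\kappa\le2$, and the gap assumption of \citet{xs} holds with $\gamma_0=1/4$.
\end{theorem}

Part (a) matches Theorem~\ref{thm:slow} for both problems, and parts (b) and (c) match Theorem~\ref{thm:fast}. Part (d) shows that Theorem~\ref{thm:fast} does not extend to consensus. By Theorem~\ref{thm:off}, this obstruction disappears when the weights are known. Part (e) shows that some gap assumption is necessary, and that the factor $m$ in front of $D^*$ in Theorem~\ref{thm:nogap} cannot be replaced by $1$.

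We have read \eqref{eq:old} as a statement about $p>0$, since it contains $1/p$. The proof in \citet{xs} also treats $p<0$, with $|p|$ in place of $p$. However, their Lemma C.2 uses $z_i^p\le B^p$ for $z_i\le B$, which fails for negative $p$. Part (a) shows that the rate $T^{-1/2}$ cannot be recovered there without a further assumption.

\section{Conclusion}

We determined the optimal dependence on $T$ for multi-group RLHF with unknown rewards and weights. The malfare order $q$ does not affect the exponent, while the fairness exponent $p$ does, with transitions at $p=0$ in the worst case and at $p=-1$ for malfare with a positive optimum. We do not claim that the dependence on $m$, $d$, $B$, $\gamma$ or $D^*$ is optimal, nor the exponent in Theorem~\ref{thm:nogap}. It also remains open whether a reward-free algorithm that only samples from the language model can attain our bounds.

\appendix

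\section{Proof of Theorems}

\subsection{A General Bound for Plug-in Policies}

Call a set \emph{admissible} if it is closed, convex and upward closed, lies in $\RR^m_{\ge0}$, and contains $(\max_nc^{(n)})\one$. True and estimated target sets are admissible, and so are their intersections. Both objectives therefore have the form $D(\pi)=F(S(\pi))$, where
\[
F(z)=\Big(\sum_n\zeta_n\,\dist(z,A_n)^{2q}\Big)^{1/2q}
\]
and the $A_n$ are admissible. For consensus there is a single set and we take $q=1$. Likewise $\hat D(\pi)=\hat F(\hat S(\pi))$, with admissible sets $\hat A_n$. The function $F$ is convex, nonincreasing and $1$-Lipschitz. Since each $S_i$ is concave, $D$ is convex.

Let $\cQ=[-B,B]^m$. For an admissible set $A$ we have $\Pi_Az\ge z$ for every $z$, and
\begin{equation}\label{eq:bounded}
\dist(z,A)\le R/2,\qquad \|\Pi_Az\|\le R\qquad(z\in\cQ).
\end{equation}
If $\beta\KL(\pi\|\pref)>B$, then all entries of $S(\pi)$ are negative, so $F(S(\pi))>F(0)\ge F(S(\pref))$. Such a policy minimizes neither $D$ nor, by the same argument, $\hat D$. Hence $S$ and $\hat S$ both map $\pi^*$ and every plug-in policy into $\cQ$.

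Every $f$ and $\pi$ satisfy $|\EE_\pi f-\EE_{\pbase}f|\le\|f\|_\osc$. If the estimated parameters lie in $\Theta_i$ and $\|\hat r_i-r_i^*\|_\osc\le\eps$ for all $i$, then the normalization in $\Theta_i$ gives
\begin{equation}\label{eq:S}
\|\hat S(\pi)-S(\pi)\|\le\sqrt m\,\eps,\qquad |S_i(\pi)-S_j(\pi)|\le\gamma_i+\gamma_j .
\end{equation}

\begin{lemma}\label{lem:plug}
Let $\hat\pi$ be a plug-in policy for reward estimates as above.
\begin{enumerate}
\item[(a)] $D(\hat\pi)-D^*\le2\sqrt m\,\eps+2\sup_{\cQ}|F-\hat F|$.
\item[(b)] If $D^*>0$ and $\|\Pi_{A_n}z-\Pi_{\hat A_n}z\|\le\eta$ for all $n$ and $z\in\cQ$, then
\[
D(\hat\pi)-D^*\le\frac{8(qm\eps^2+\eta^2)}{D^*}+\frac{\sqrt m\,\eps^2}{\beta}+\frac{32q^2mB^2R\,\eta^2}{\beta\,(D^*)^3}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
At both $\pi^*$ and $\hat\pi$ we have $|D-\hat D|\le\sqrt m\eps+\sup_\cQ|F-\hat F|$. This proves (a).

In (b), $\sup_\cQ|F-\hat F|\le\eta$. If $\sqrt m\eps+\eta>D^*/2$, then (a) gives the bound $4(\sqrt m\eps+\eta)^2/D^*\le8(m\eps^2+\eta^2)/D^*$, and we are done. Assume the contrary, and put $z=S(\hat\pi)$, $\hat z=\hat S(\hat\pi)$ and $z^*=S(\pi^*)$. Then
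\[
F(z)/2\le F(\hat z)\le3F(z)/2,\qquad \hat F(\hat z)>0.
\]
Let $G=F^2/2$ and $\hat G=\hat F^2/2$, and define the directions $\lambda=-\nabla G(\hat z)$ and $\hat\lambda=-\nabla\hat G(\hat z)$. By Lemma~\ref{lem:smooth}, both are nonnegative and nonzero, and
\begin{equation}\label{eq:lam}
\|\lambda-\hat\lambda\|_1\le2q\sqrt m\,\eta,\qquad \frac{(D^*)^2}{4R}\le\|\lambda\|_1\le\frac32\sqrt m\,F(z).
\end{equation}
We expand $G$ at $\hat z$, using smoothness for $G(z)$ and convexity for $G(z^*)$. With \eqref{eq:S} this gives
\begin{equation}\label{eq:G}
G(z)-G(z^*)\le\langle\lambda,z^*-z\rangle+qm\eps^2 .
\end{equation}

For any policy $\pi$ and $s\in[0,1]$, the optimality of $\hat\pi$, the concavity of $\hat S$ and the monotonicity of $\hat G$ give $\hat G(\hat z)\le\hat G((1-s)\hat z+s\hat S(\pi))$. Differentiating at $s=0$ shows that $\hat\pi$ maximizes $\langle\hat\lambda,\hat S(\cdot)\rangle$. In the notation of Lemma~\ref{lem:gibbs}, $\hat\pi=\pi_g$ with $g=\sum_i\hat\lambda_i\hat r_i/\|\hat\lambda\|_1$.

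Let $f=\sum_i\lambda_ir_i^*/\|\lambda\|_1$. The two normalized directions differ by at most $2\|\lambda-\hat\lambda\|_1/\|\lambda\|_1$ in $\ell_1$, so $\|f-g\|_\osc\le\eps+2B\|\lambda-\hat\lambda\|_1/\|\lambda\|_1$. By Lemma~\ref{lem:gibbs},
\[
\langle\lambda,z^*-z\rangle\le\|\lambda\|_1\big(J_f(\pi_f)-J_f(\pi_g)\big)\le\frac{\|\lambda\|_1\eps^2}{4\beta}+\frac{B^2\|\lambda-\hat\lambda\|_1^2}{\beta\|\lambda\|_1}.
\]
Finally, $F(z)-F(z^*)\le2(G(z)-G(z^*))/F(z)$. Substituting \eqref{eq:G}, the last display and \eqref{eq:lam}, and using $F(z)\ge D^*$, proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}

In this proof $\lesssim$ hides absolute constants, and $\EE_s$ is the expectation given the rounds before $s$. We use Lemmas~\ref{lem:conc} and~\ref{lem:mle} a total of $\mathcal O(mN)$ times and split $\delta$ equally among these uses. Each resulting logarithm is $\lesssim L$. The claims are trivial for $t=1$, so let $t\ge2$. Put $H=m^2e^{3B}d^2L^2$.

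We need two elementary facts. First, every entry of the softmax of a vector in $[0,B]^m$ is at least $e^{-B}/m$. Second, let $\varrho$ be a pseudometric on responses, and let $a,b$ be two entries of the list in round $s$. For every value of $y_s$,
\begin{equation}\label{eq:list}
\EE_{y_s'}\,\varrho(y_s,y_s')^2\ge\frac{\varrho(y_s,a)^2+\varrho(y_s,b)^2}{4m}\ge\frac{\varrho(a,b)^2}{8m}.
\end{equation}

\paragraph{Step 1: Rewards.}
Define
\[
\omega_{s,i}=\EE_x\max_{y,y'}\|\phi_i(x,y)-\phi_i(x,y')\|^2_{\Sigma_{s,i}^{-1}},\qquad
Z_s=\mathbb I\{I_s^{(1)}=i\}\,\|\xi_{s,i}\|^2_{\Sigma_{s,i}^{-1}}\in[0,4].
\]
The two facts give $\EE_sZ_s\ge e^{-B}\omega_{s,i}/(8m^2)$. Since $u\le3\log(1+u)$ on $[0,4]$ and $\det\Sigma_{s+1,i}=(1+Z_s)\det\Sigma_{s,i}$, we have $\sum_{s\le T}Z_s\le3d\log(1+4T)$. Lemma~\ref{lem:conc}(b) then gives $\sum_{s\le T}\omega_{s,i}\lesssim m^2e^BdL$.

Write $e_{s,i}=\|\hat r_{s,i}-r_i^*\|_\osc$. By Lemma~\ref{lem:mle} and Cauchy--Schwarz, $e_{s,i}^2\lesssim e^{2B}dL\,\omega_{s,i}$. As $\omega_{s,i}$ is nonincreasing in $s$, we conclude that
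\begin{equation}\label{eq:rew}
\sum_{s\le T}e_{s,i}^2\lesssim H,\qquad e_{t,i}^2\lesssim H/t .
\end{equation}
This proves the first claim.

\paragraph{Step 2: Weights on the observed pairs.}
Fix a group and omit its superscript. Let $P_s=\sm(\alpha\circ X_s)$ and $\hat P_s=\sm(\alpha\circ\hat X_s)$. The softmax map is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, because its derivative in a direction $u$ has $\ell_1$ norm $\EE|u_I-\EE u_I|\le\|u\|_\infty$. Hence
\[
\|\hat P_s-P_s\|_1^2\le\sum_i\alpha_i\big(\osc_{x_s}(\hat r_{s,i}-r_i^*)\big)^2\le4B^2 .
\]
The middle expression has conditional mean $\sum_i\alpha_ie_{s,i}^2$. By Lemma~\ref{lem:conc}(b) and \eqref{eq:rew}, $\sum_s\|\hat P_s-P_s\|_1^2\lesssim H$. Next let
\[
Q_i=\sum_{s<t}\hat X_{s,i}^2,\qquad \Xi_i=\sum_{s<t}\hat X_{s,i}\big(P_{s,i}-\mathbb I\{I_s=i\}\big).
\]
Lemma~\ref{lem:conc}(a) in dimension one gives $\Xi_i^2\lesssim(1+Q_i)L$.

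Put $v=\hat\alpha_t-\alpha$ and $Y^2=\sum_{s<t}\|v\circ\hat X_s\|_\infty^2$, so that $v_i^2Q_i\le Y^2$. As in \citet{xs}, we use the fact that the entries of $v$ sum to zero. It implies that $v\circ\hat X_s$ has a nonnegative entry and a nonpositive entry, so its range is at least $\|v\circ\hat X_s\|_\infty$. At any point of the simplex, the second derivative along $v$ of the negative log-likelihood of round $s$ is the variance of $v\circ\hat X_s$ under a softmax distribution. By the first fact, this variance is at least $e^{-B}\|v\circ\hat X_s\|_\infty^2/(2m)$. Taylor's theorem at $\alpha$ and the optimality of $\hat\alpha_t$ now give
\[
\frac{e^{-B}}{4m}Y^2\le\sum_{s<t}\big|\langle v\circ\hat X_s,\hat P_s-P_s\rangle\big|+\sum_i|v_i\Xi_i|
\lesssim Y\sqrt H+m(1+Y)\sqrt L\lesssim(1+Y)\sqrt H .
\]
Therefore $v_i^2Q_i\le Y^2\lesssim m^2e^{2B}H$.

\paragraph{Step 3: Information about each weight.}
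By \eqref{eq:list}, $\EE_s\hat X_{s,i}^2\ge\|\hat r_{s,i}\|_\osc^2/(8m)$. Also $\gamma_i^2\le2\|\hat r_{s,i}\|_\osc^2+2e_{s,i}^2$. Summing over $s<t$ and using Lemma~\ref{lem:conc}(b) and \eqref{eq:rew}, we obtain
\[
(t-1)\gamma_i^2\lesssim mQ_i+mB^2L+H\lesssim mQ_i+H .
\]
Multiplying by $v_i^2\le1$ gives $t\gamma_i^2v_i^2\lesssim m^3e^{2B}H=m^5e^{5B}d^2L^2$, which is the second claim. Finally, if $j$ minimizes $\gamma_j$, then $\frac12\|v\|_1\le\sum_{i\ne j}|v_i|\le m\eps_t/\gamma$. Since also $\frac12\|v\|_1\le1$, the third claim follows. \qed

\subsection{Proof of Theorem \ref{thm:off}}

Apply Lemma~\ref{lem:mle} to each objective, with design matrix $I+M\Sigma_{\mathcal D_i}$ and failure probability $\delta/m$. This gives $\|\hat r_i-r_i^*\|_\osc\le2\|\hat\theta_i-\theta_i^*\|\le\eps$. The weights are known, so Lemma~\ref{lem:plug} applies with $\hat F=F$ and $\eta=0$. \qed

\subsection{Proof of Theorem \ref{thm:slow}}

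In this proof and the next two, groups with exponent $-\infty$ need no argument, since their true and estimated sets agree.

Let $v$ be the minimum in the statement. By Lemma~\ref{lem:shift}(i) and (ii), adding $2Rv\one$ carries $W^{(n)}\cap[0,R]^m$ into the estimated set $\hat W^{(n)}$, and carries $\hat W^{(n)}\cap[0,R]^m$ into $W^{(n)}$. The shift is the same for all groups, so the same statements hold for the two intersections. By \eqref{eq:bounded}, projections of points of $\cQ$ lie in $[0,R]^m$. Hence $|\dist(z,A_n)-\dist(z,\hat A_n)|\le2\sqrt mRv$ on $\cQ$ for both problems, and the triangle inequality gives
\begin{equation}\label{eq:FF}
\sup_\cQ|F-\hat F|\le2\sqrt m\,Rv .
\end{equation}
Lemma~\ref{lem:plug}(a) proves the bound. Its simplified form uses $\gamma\le B\le R$. \qed

\subsection{Proof of Theorem \ref{thm:fast}}

For $\vartheta\in(0,1]$ and $a,b\in[0,1]$, we have $|a^\vartheta-b^\vartheta|\le|a-b|^\vartheta$. If $a>0$, then also $|a^\vartheta-b^\vartheta|\le|1-(b/a)^\vartheta|\le|a-b|/a$. Each estimated weight is within $\tau_t\le1$ of the true one, and $\nu(p^{(n)})\le\nu(p)$. By Lemma~\ref{lem:proj}, the hypothesis of Lemma~\ref{lem:plug}(b) therefore holds with
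\[
\eta=K'\min\big\{\tau_t^{1/\nu(p)},\ \tau_t/\alpha_{\min}\big\},
\]
where $K'$ depends only on $m$, $B$ and the pairs $(p^{(n)},c^{(n)})$. That lemma gives the theorem. \qed

\subsection{Proof of Theorem \ref{thm:nogap}}

Let $z$ be $S(\pi^*)$ or $S(\pi^t)$, and let $j$ minimize $\gamma_j$. The point $w=z+\dist(z,A_n)\one$ dominates $\Pi_{A_n}z$, so it lies in $A_n\cap[0,R]^m$. By \eqref{eq:S}, $|w_i-w_j|=|z_i-z_j|\le2\gamma_i$. By Theorem~\ref{thm:est}, the weights of every group satisfy
\[
\sum_i|\hat\alpha_i-\alpha_i|\,|w_i-w_j|\le2m\eps_t .
\]
Lemma~\ref{lem:shift}(iii) gives $w+u\one\in\hat A_n$ for $u=2R(m\eps_t/R)^{1/(2-p)}$. Hence $\hat F(z)\le\sqrt m(F(z)+u)$. Exchanging the true and estimated sets gives $F(z)\le\sqrt m(\hat F(z)+u)$. The optimality of $\pi^t$ and \eqref{eq:S} give $\hat F(S(\pi^t))\le\hat F(S(\pi^*))+2\sqrt m\eps_t$. Combining these three inequalities,
\[
D(\pi^t)\le\sqrt m\big(\sqrt m(D^*+u)+2\sqrt m\eps_t+u\big)\le mD^*+2m\eps_t+2mu .
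\]
This is the stated bound. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use Le Cam's two-point method \citep{tsybakov}. In this proof, the constants in $\gtrsim$, $\asymp$ and $\mathcal O(\cdot)$ may depend on $p$ and $q$.

\paragraph{The instances.}
There is one prompt, the responses are $0$ and $1$, the features are one-hot, $\pref$ is uniform, and $\beta=1$. A policy is described by $s=\pi(1)$, and its KL penalty is $\psi(s)=s\log(2s)+(1-s)\log(2-2s)$. Put $s_0=3/4$ and $\psi_0=\psi(s_0)=0.1308\ldots$. Note that $\psi'(s_0)=\log3$ and $\psi''\ge4$. Write $z=S(s_0)$ and $\dot z=S'(s_0)$, so that
\begin{equation}\label{eq:front}
S(s)\le z+(s-s_0)\dot z-2(s-s_0)^2\one .
\end{equation}
In parts (a)--(d), the rewards are $r_1^*(y)=by$ and $r_2^*(y)=b'(1-y)$ with $b,b'\in[1/2,4]$. The normalization holds with $\pbase(1)=b'/(b+b')$. Since $\pref$ is uniform, $\kappa\le2$ and the gap assumption holds with $\gamma_0=1/4$. We have
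\[
z=\big(\tfrac34b-\psi_0,\ \tfrac14b'-\psi_0\big),\qquad \dot z=(b-\log3,\ -b'-\log3).
\]
Unless stated otherwise we take $b'=4\psi_0$, so that $z_2=0$.

\paragraph{Indistinguishability.}
We compare two hypotheses $j=0,1$ that differ only in the weights. In (a)--(d), each weight changes by at most $\tau=1/(6\sqrt T)$, so each softmax argument changes by at most $4\tau$. By \eqref{eq:hoef}, each report contributes at most $8\tau^2$ to the KL divergence between the laws of the transcripts. Given the reports, the preferences contribute nothing. The total is at most $16T\tau^2=4/9$, so the total variation distance is below $1/2$ by Pinsker's inequality. Consequently, if every $s$ has suboptimality at least $\Delta$ under one of the hypotheses, then under one of them the learner has suboptimality at least $\Delta$ with probability at least $1/4$.

\paragraph{Separation.}
Let $F_j$ be the function $F$ under hypothesis $j$, and put
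\[
g_j(s)=\tfrac12F_j(S(s))^2,\qquad \lambda_j=-\nabla(\tfrac12F_j^2)(z),\qquad \eta=|\langle\lambda_1,\dot z\rangle|=|g_1'(s_0)|,\qquad \bar D=\max_jF_j(z).
\]
If $F_j$ is the distance to one set $A$, then $\lambda_j=\Pi_Az-z$. We claim that if $\eta>0$ and
\begin{equation}\label{eq:growth}
g_0(s)-g_0(s_0)\gtrsim(s-s_0)^2\quad\text{for all }s,
\end{equation}
then we may take $\Delta\asymp\eta^2/\bar D$.

To see this, note that $\eta=\mathcal O(\bar D)$ and $\bar D=\mathcal O(1)$. By Lemma~\ref{lem:smooth}, $g_1'$ is $M_0$-Lipschitz on $[5/8,7/8]$ for a constant $M_0$, which we take large enough that $M_0\ge8\eta$. Suppose $g_1'(s_0)=-\eta$; the other sign is symmetric. Then $g_1'\le-\eta/2$ on $[s_0,s_0+\eta/(2M_0)]$. Let $\bar s$ be the midpoint of this interval. For $s\le\bar s$, convexity gives $g_1(s)\ge g_1(\bar s)\ge\min g_1+\eta^2/(8M_0)$. For $s\ge\bar s$, \eqref{eq:growth} gives $g_0(s)-\min g_0\gtrsim\eta^2$. In either case, $D_j(s)^2-(D_j^*)^2\gtrsim\eta^2$ for some $j$. Since $D_j^*\le\bar D$ and $\eta=\mathcal O(\bar D)$, taking square roots proves the claim.

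Except in part (a), we will have $\langle\lambda_0,\dot z\rangle=0$ and $F_0(z)\ge2^{-1/2}$. Then $\|\lambda_0\|_1\gtrsim1$ by Lemma~\ref{lem:smooth}, and convexity and \eqref{eq:front} give
\[
g_0(s)-g_0(s_0)\ge\langle\lambda_0,z-S(s)\rangle\ge2\|\lambda_0\|_1(s-s_0)^2 .
\]
So \eqref{eq:growth} holds, $\Delta\gtrsim\eta^2$, and $D_0^*=F_0(z)$. In (b)--(d), the argument for \eqref{eq:FF} shows that $|D_1^*-D_0^*|\to0$ as $\tau\to0$. Both optimal values are therefore at least $1/2$ for large $T$.

\paragraph{Part (a).}
Take $b\in\{2,3\}$ and $c=z_1$, so that $z=(c,0)$. The weights are $(1,0)$ under hypothesis $0$ and $(1-\tau,\tau)$ under hypothesis $1$. The first target set is the quadrant with corner $z$. Since $\dot z_1\ge0.9$ and $\dot z_2\le-0.9$, \eqref{eq:front} gives $F_0(S(s))\ge0.9|s-s_0|$. This proves \eqref{eq:growth}.

Let $v=\|\lambda_1\|/c$, so that $\bar D=cv$. The point $c(1+v,v)$ dominates the projection $z+\lambda_1$, so it lies in the second target set. Hence
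\[
v\ge(1-\tau)h_p(1+v)\ge-\tau h_p(v).
\]
This forces $v>0$. If $v\le1/2$, then $-h_p(v)=\int_v^1u^{p-1}du\ge\frac12(2v)^{-p_-}$; for $p<0$, integrate only over $[v,2v]$. Thus $(2v)^{1+p_-}\ge\tau$, and this also holds if $v>1/2$.

By homogeneity, $\lambda_1/c$ does not depend on $b$. The vectors $\dot z$ for $b=2$ and $b=3$ are linearly independent, so one of these choices has $\eta\gtrsim v$. For that choice, $\Delta\gtrsim v\gtrsim\tau^{1/(1+p_-)}$.

\paragraph{Part (b), case $p\ge-1$.}
Use one group with the same two weight vectors. Take $b=\log3$, so that $z=(\log2,0)$ and $\dot z_1=0$, and take $c=z_1+1$. Then $\lambda_0=(1,0)$ is orthogonal to $\dot z$.

Let $w=z+\lambda_1$. Some entry of $w$ is at least $c\ge1$. If $w_2<1$, then $w_1\ge c$, and \eqref{eq:kkt} gives
\[
w_2^{2-p}=\frac{\tau}{1-\tau}\,w_1^{1-p}(w_1-z_1)\ge\tau .
\]
So in all cases $\eta=|\dot z_2|w_2\ge\tau^{1/(2-p)}$, and $\Delta\gtrsim T^{-1/(2-p)}$.

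\paragraph{Part (b), case $p<-1$.}
Take $b'=1/2$, so that $z_2=-\chi$ with $\chi=\psi_0-1/8\in(0,0.01)$. There are two groups, with $\zeta=(1/2,1/2)$ and thresholds $z_1$ and $z_1+1$. Under hypothesis $0$ both have weights $(1,0)$. The vectors from $z$ to its two projections are $U_1=(0,\chi)$ and $U_2=(1,\chi)$, so $F_0(z)\ge2^{-1/2}$. By Lemma~\ref{lem:smooth}, $\lambda_0=\Lambda(U_1,U_2)$. This vector does not depend on $b$, and $0<\lambda_{0,2}/\lambda_{0,1}\le2\chi$. Choose
\[
b=\log3+(\tfrac12+\log3)\,\lambda_{0,2}/\lambda_{0,1}\in(\log3,2).
\]
Then $\langle\lambda_0,\dot z\rangle=0$ and $\dot z_1>0$.

Under hypothesis $1$, the first group has weights $(1-\tau,\tau)$. Write the projection of $z$ onto its target set as $(z_1+u,w_2)$. By Lemma~\ref{lem:proj}, $u$ and $w_2$ tend to $0$ with $\tau$. By \eqref{eq:kkt}, they are positive and satisfy
\[
\frac{(z_1+u)^{1-p}\,u}{1-\tau}=\frac{w_2^{1-p}(w_2+\chi)}{\tau},\qquad (1-\tau)\,h_p(1+u/z_1)=-\tau\,h_p(w_2/z_1).
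\]
Hence $w_2^{1-p}\asymp\tau u$ and $u\asymp\tau w_2^p$. It follows that $w_2\asymp u^2$ and $u^{1-2p}\asymp\tau$. The vector $U_1$ becomes $(u,\chi+w_2)$, whose norm is $\chi+\mathcal O(u^2)$. The formula for $\Lambda$ therefore gives
\[
\lambda_1=\lambda_0+\tfrac12\big(\chi/F_0(z)\big)^{2q-2}(u,0)+\mathcal O(u^2).
\]
Thus $\eta\asymp u$, and $\Delta\gtrsim T^{-1/(1-2p)}$.

\paragraph{Part (c).}
Take $b=b'+2\log3$. Then $\dot z=\dot z_1(1,-1)$ with $\dot z_1>1$, and $z_1\in[1,2]$. Write $\alpha(\vartheta)=(\frac12+\vartheta,\frac12-\vartheta)$. Use the threshold $1+z_1/2$, with weights $\alpha(0)$ or $\alpha(\tau)$. Projecting onto the two half-planes gives $\lambda_0=(1,1)$ and $\lambda_1=(1-\tau z_1)\alpha(\tau)/\|\alpha(\tau)\|^2$. Hence $\eta\gtrsim\tau$ and $\Delta\gtrsim1/T$.

\paragraph{Part (d).}
Keep the rewards of part (c), and let $\vartheta=\sqrt{\tau/2}<0.3$ and $\vartheta'=\vartheta z_1/(z_1+2\vartheta)$. The two groups have thresholds $1+z_1/2\pm\vartheta z_1$. Their weights are $\alpha(\pm\vartheta)$ under hypothesis $0$ and $\alpha(\pm\vartheta')$ under hypothesis $1$. We have $0\le\vartheta-\vartheta'\le2\vartheta^2=\tau$ and $\vartheta'\ge\vartheta/2$, and all weights exceed $1/5$.

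Under hypothesis $0$, both constraints are tight at $z+(1,1)$. Under hypothesis $1$, both are tight at $z+(1+\vartheta,1-\vartheta)$. The displacements from $z$ are $2\alpha(0)$ and $2\alpha(\vartheta/2)$, and each lies in the cone generated by the corresponding two weight vectors. These points are therefore the projections of $z$ onto the intersections. So $\lambda_0=(1,1)$ and $\eta=2\vartheta\dot z_1$, which gives $\Delta\gtrsim\tau\asymp T^{-1/2}$.

\paragraph{Part (e).}
Let $r_1^*(y)=3y\log3$ and $r_2^*=r_3^*\equiv C=\frac94\log3$, with $\pbase(1)=3/4$. Then $z=(C-\psi_0)\one$ and $\dot z=(2,-1,-1)\log3$. Take $c=z_1+1$, with weights $(\frac13,\frac13,\frac13)$ or $(\frac13,\frac23,0)$. Since $X_{t,2}=X_{t,3}=0$ in every round, the two hypotheses generate the same feedback distribution.

By symmetry $\lambda_0=\one$, which is orthogonal to $\dot z$. Under hypothesis $1$, $\lambda_1=(u_1,u_2,0)$. Applying \eqref{eq:kkt} to the first two coordinates gives $u_2(z_1+u_2)^{1-p}=2u_1(z_1+u_1)^{1-p}>0$. This forces $u_2>u_1$, and then $u_2<2u_1$ because $p<1$. So $\eta=(2u_1-u_2)\log3$ is a positive constant, and $\Delta\gtrsim1$. \qed

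\section{Error of Estimating the Target Set}

The first lemma compares target sets through a shift along $\one$. This direction is common to all groups, which is why the lemma also controls intersections.

\begin{lemma}[Shift of the Target Set]\label{lem:shift}
Let $p\le p'\le1$, $0<c\le R$, and $\frac12\|\alpha-\alpha'\|_1\le\tau$ with $\tau\in(0,1]$. Let $w\in W^\alpha_{p',c}\cap[0,R]^m$. Then $w+2Rv\one\in W^{\alpha'}_{p',c}$ whenever $v>0$ satisfies one of the following conditions:
\begin{enumerate}
\item[(i)] $v^{1+p_-}\ge\tau\log(e/\tau)$;
\item[(ii)] $v\ge2\tau/a$, where $a=\max\{\min_i\alpha_i,\min_i\alpha_i'\}$;
\item[(iii)] $2Rv^{2-p}\ge\sum_i|\alpha_i-\alpha_i'|\,|w_i-w_j|$ for some $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $v\ge1/2$, every shifted entry is at least $R\ge c$. Otherwise put $s_i=w_i/(2R)+v\in[v,1]$ and $h=h_{p'}$. The power mean is homogeneous, so it suffices to show that $\sum_i\alpha_i'h(s_i)\ge\sum_{i:\alpha_i>0}\alpha_ih(s_i-v)$. By concavity, $h(s_i)-h(s_i-v)\ge vs_i^{p'-1}$. It is therefore enough to prove
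\[
\ell:=\sum_i(\alpha_i-\alpha_i')h(s_i)\le v\sum_i\alpha_is_i^{p'-1}.
\]
The right side is at least $v$, and $h'(s)\le s^{p-1}$ on $(0,1]$.

Under (i), $v\ge\tau$, so $\ell\le\tau\int_v^1s^{p-1}ds\le\tau v^{-p_-}\log(1/v)\le v$.

Under (ii), $\tau<a/4$, so $\alpha_i\ge a/2$ and $|\alpha_i-\alpha_i'|\le\tau\le v\alpha_i$. The claim follows from $|h(s_i)|\le s_i^{p'-1}$.

Under (iii), $\ell=\sum_i(\alpha_i-\alpha_i')(h(s_i)-h(s_j))\le v^{p-1}\sum_i|\alpha_i-\alpha_i'|\,|w_i-w_j|/(2R)\le v$.
\end{proof}

We next record the optimality conditions for $w=\Pi_{W^\alpha_{p,c}}z$. Let $z^+=\max\{z,0\}$. If $z^+$ is in the target set, then $w=z^+$. Suppose it is not, that all weights are positive, and that $p<1$. By Slater's condition, $w$ minimizes a Lagrangian over $\RR^m_{\ge0}$. The multiplier is positive, since otherwise $w=z^+$. As $h_p'(0+)=\infty$, all entries of $w$ are positive. Hence, for some $\mu>0$,
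\begin{equation}\label{eq:kkt}
w_i>z_i^+,\qquad w_i^{1-p}(w_i-z_i)=\mu\alpha_i,\qquad \sum_i\alpha_ih_p(w_i/c)=0 .
\end{equation}
These conditions also hold for $p=1$ if $z\ge0$, since $w$ is then the projection onto a half-space.

\begin{lemma}[Stability of the Projection]\label{lem:proj}
Let $p\le1$ be finite, $0<c\le\max_nc^{(n)}$ and $\nu=\nu(p)$. There is $K=K(m,p,R,c)$ such that for all $z\in\cQ$ and $\alpha,\alpha'\in\Delta_{m-1}$,
\[
\big\|\Pi_{W^\alpha_{p,c}}z-\Pi_{W^{\alpha'}_{p,c}}z\big\|\le K\sum_i\big|\alpha_i^{1/\nu}-(\alpha_i')^{1/\nu}\big| .
\]
\end{lemma}

\begin{proof}
\emph{Reductions.} Let $w,w'$ be the projections of $z$ onto admissible sets $A,A'$, and suppose $w+u\one\in A'$ and $w'+u\one\in A$ for some $u\ge0$. Adding the inequalities $\langle w-z,w'+u\one-w\rangle\ge0$ and $\langle w'-z,w+u\one-w'\rangle\ge0$ and using \eqref{eq:bounded} gives $\|w-w'\|^2\le\sqrt mRu$. With Lemma~\ref{lem:shift}(i), this shows that the projection is continuous in $\alpha$.

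The projection is also continuous as $p\uparrow1$. Indeed, $W^\alpha_{p,c}\subseteq W^\alpha_{1,c}$, and $h_p\to h_1$ uniformly on bounded subsets of $[0,\infty)$. So for any fixed $u>0$, adding $u\one$ carries $W^\alpha_{1,c}\cap[0,R]^m$ into $W^\alpha_{p,c}$ once $p$ is close to $1$. The constants below stay bounded for $p\in[1/2,1)$. We may therefore assume that $p<1$ and that $\alpha,\alpha'$ have positive entries.

Rescale so that $c=1$. By \eqref{eq:bounded}, the entries of $w$ and $w-z$ are then at most $\bar R=R/c\ge1$. The constant $K$ may change from line to line.

\emph{Differentiating the projection.} Move the weights linearly from $\alpha$ to $\alpha'$. We now write $\alpha$ for the current weights and use a dot for the derivative along the path. The condition $\sum_i\alpha_ih_p(z_i^+)<0$ holds on an interval of the path, and outside this interval $w=z^+$ is constant. By continuity, it suffices to bound $\|\dot w\|$ on the interval.

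There \eqref{eq:kkt} holds. The map $w_i\mapsto w_i^{1-p}(w_i-z_i)$ has positive derivative on $(z_i^+,\infty)$, so $w_i$ is a smooth function of $\mu\alpha_i$ with positive derivative. The implicit function theorem, applied to the last equation in \eqref{eq:kkt}, shows that $\mu$ and $w$ vary smoothly. Put
\[
u_i=w_i-z_i>0,\qquad k_i=\Big(\frac{1-p}{w_i}+\frac1{u_i}\Big)^{-1},\qquad V=\sum_iu_ik_i .
\]
Differentiating \eqref{eq:kkt} and using $u_i=\mu\alpha_iw_i^{p-1}$ gives
\[
\dot w_i=k_i\Big(\frac{\dot\mu}{\mu}+\frac{\dot\alpha_i}{\alpha_i}\Big),\qquad \mu\sum_i\dot\alpha_ih_p(w_i)+\sum_iu_i\dot w_i=0 .
\]
Hence $V\dot\mu/\mu=-\mu\sum_i\dot\alpha_i\big(h_p(w_i)+w_i^{p-1}k_i\big)$. Since $k_i\le u_i$, we have $\|k\|\le\sqrt V$, and so
\begin{equation}\label{eq:speed}
\|\dot w\|\le\sum_i|\dot\alpha_i|\Big(\frac{k_i}{\alpha_i}+\frac{\mu}{\sqrt V}E_i\Big),\qquad E_i=|h_p(w_i)|+w_i^{p-1}k_i .
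\end{equation}
We show that both terms in the bracket are at most $K\alpha_i^{1/\nu-1}$.

\emph{The first term.} We have $\sum_i\alpha_iw_i^p=1$, so $\mu=\sum_iu_iw_i\le m\bar R^2$. Since $k_i\le\min\{u_i,w_i/(1-p)\}$ and $x^{-x}\le2$ for $x>0$,
\[
k_i^{2-p}\le u_i\big(w_i/(1-p)\big)^{1-p}\le2\mu\alpha_i .
\]
Thus $k_i/\alpha_i\le K\alpha_i^{1/(2-p)-1}\le K\alpha_i^{1/\nu-1}$.

\emph{The second term.} From $k_i\ge\min\{u_i,w_i\}/(2-p)$ we obtain
\[
(u_iw_i)^2\le\bar R\,u_iw_i\min\{u_i,w_i\}\le(2-p)\bar R\,w_iV .
\]
So $u_iw_i\le K\sqrt{w_iV}$. We use this bound twice: once summed over $i$, and once together with $u_iw_i=\mu\alpha_iw_i^p$. The result is
\[
\frac{\mu}{\sqrt V}\le K\min\Big\{1,\ \frac{w_i^{1/2-p}}{\alpha_i}\Big\}.
\]
It remains to consider three ranges of $p$.
\begin{itemize}
\item If $0<p<1$, then $|h_p(w_i)|\le\max\{1/p,\bar R\}$. Also $k_i\le u_i^p(w_i/(1-p))^{1-p}$, so $w_i^{p-1}k_i\le2\bar R$. The term is at most $K$.
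\item If $p=0$, then $E_i\le|\log w_i|+1\le Kw_i^{-1/4}$. The term is at most $K\min\{w_i^{-1/4},w_i^{1/4}/\alpha_i\}\le K\alpha_i^{-1/2}$.
\item If $p<0$, then $k_i\le w_i\le\bar R$ gives $E_i\le Kw_i^p$. The term is at most $K\min\{w_i^p,w_i^{1/2}/\alpha_i\}$. The first expression decreases in $w_i$, the second increases, and they agree at $w_i=\alpha_i^{2/(1-2p)}$. So the term is at most $K\alpha_i^{1/(1-2p)-1}$.
\end{itemize}
In each range the bound is at most $K\alpha_i^{1/\nu-1}$. Therefore \eqref{eq:speed} gives $\|\dot w\|\le K\sum_i|\dot\alpha_i|\alpha_i^{1/\nu-1}$. Each weight is monotone along the path, so integrating proves the lemma.
\end{proof}

\section{Auxiliary Lemmas}

The tools in this section are standard. The first is a form of the smoothness of squared $\ell_r$ norms.

\begin{lemma}[Smoothness]\label{lem:smooth}
For a tuple $U=(U_n)_n$ of vectors in $\RR^m$, let
\[
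|U|=\Big(\sum_n\zeta_n\|U_n\|^{2q}\Big)^{1/2q},\qquad \Lambda(U)=\sum_n\zeta_n\big(\|U_n\|/|U|\big)^{2q-2}U_n,\qquad\Lambda(0)=0 .
\]
Then $\|\Lambda(U)-\Lambda(U')\|\le(2q-1)\max_n\|U_n-U_n'\|$. For $G=F^2/2$ and $U_n=\Pi_{A_n}z-z$, we have $-\nabla G(z)=\Lambda(U)\ge0$. The gradient $\nabla G$ is $(2q-1)$-Lipschitz, and
\[
F(z)^2/R\le\|\nabla G(z)\|_1\le\sqrt m\,F(z)\qquad(z\in\cQ).
\]
\end{lemma}

\begin{proof}
The function $\Psi(U)=|U|^2/2$ is convex and $C^1$, and it is $C^2$ away from $0$. Differentiating twice and dropping the nonpositive term from the outer power gives
\[
0\le\nabla^2\Psi(U)[Y,Y]\le(2q-1)|U|^{2-2q}\sum_n\zeta_n\|U_n\|^{2q-2}\|Y_n\|^2\le(2q-1)\max_n\|Y_n\|^2,
\]
where the last step is Jensen's inequality. By Cauchy--Schwarz for this semidefinite form,
\[
|\nabla^2\Psi(U)[Y,Y']|\le(2q-1)\max_n\|Y_n\|\,\max_n\|Y_n'\| .
\]
Since $\langle\Lambda(U),e\rangle=\nabla\Psi(U)[(e,\dots,e)]$, integrating along a segment proves the first claim.

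The gradient formula follows from $\nabla\dist(z,A)^2=2(z-\Pi_Az)$. The Lipschitz bound follows because $z\mapsto\Pi_Az-z$ is nonexpansive. Since $F$ is $1$-Lipschitz, $\|\nabla G\|\le F$. Finally, $U_n\ge0$ and $\|U_n\|\le R$ on $\cQ$, so for $F>0$ we have $\|\Lambda(U)\|_1\ge F^{2-2q}\sum_n\zeta_n\|U_n\|^{2q-1}\ge F^2/R$.
\end{proof}

\begin{lemma}[Gibbs Policies]\label{lem:gibbs}
The function $J_f(\pi)=\EE_\pi f-\beta\KL(\pi\|\pref)$ has the unique maximizer $\pi_f\propto\pref e^{f/\beta}$. Moreover, $J_f(\pi_f)-J_f(\pi_g)\le\|f-g\|_\osc^2/(8\beta)$.
\end{lemma}

\begin{proof}
Direct substitution gives $J_f(\pi_f)-J_f(\pi)=\beta\KL(\pi\|\pi_f)$. For distributions $P$ and $P'\propto Pe^u$, Hoeffding's lemma gives
\begin{equation}\label{eq:hoef}
\KL(P\|P')=\log\EE_Pe^u-\EE_Pu\le(\max u-\min u)^2/8 .
\end{equation}
Apply this at each prompt with $u=(f-g)/\beta$.
\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
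Let $\EE_s$ denote the expectation given the past. Each of the three inequalities below holds for all $t$ simultaneously with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] \citep[Theorem 1]{ay11} Let $v_s$ be predictable vectors, and let $\epsilon_s$ be adapted, conditionally centered, and conditionally supported in an interval of length one. With $V_t=I+\sum_{s\le t}v_sv_s^\top$,
\[
\Big\|\sum_{s\le t}\epsilon_sv_s\Big\|^2_{V_t^{-1}}\le\tfrac14\log\det V_t+\tfrac12\log(1/\delta).
\]
\item[(b)] For adapted $Z_s\in[0,b]$,
\[
\sum_{s\le t}\EE_sZ_s\le2\sum_{s\le t}Z_s+2b\log(1/\delta),\qquad \sum_{s\le t}Z_s\le2\sum_{s\le t}\EE_sZ_s+b\log(1/\delta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of (b)]
By convexity, $\EE_se^{-Z_s/b}\le e^{-\EE_sZ_s/(2b)}$ and $\EE_se^{Z_s/b}\le e^{2\EE_sZ_s/b}$. Apply Ville's inequality to the two resulting supermartingales.
\end{proof}

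\begin{lemma}[Bradley--Terry Estimate]\label{lem:mle}
Consider at most $T$ adaptively chosen comparisons on objective $i$, with feature differences $\xi_s$. At any time, let $\hat\theta$ be a maximum likelihood estimate over $\Theta_i$, and let $\Sigma=I+\sum_s\xi_s\xi_s^\top$, both computed from the comparisons so far. With probability at least $1-\delta$, at all times,
\[
\|\hat\theta-\theta_i^*\|_\Sigma\le2B+4e^B\sqrt{d\log(1+4T)+2\log(1/\delta)} .
\]
\end{lemma}

\begin{proof}
Let $v=\hat\theta-\theta_i^*$, and let $g$ be the gradient of the negative log-likelihood at $\theta_i^*$. On the convex set $\Theta_i$ we have $|\langle\theta,\xi_s\rangle|\le B$, and $\sigma'\ge e^{-B}/4$ on $[-B,B]$. Taylor's theorem and optimality give $\frac18e^{-B}\sum_s\langle v,\xi_s\rangle^2\le\|g\|_{\Sigma^{-1}}\|v\|_\Sigma$. Adding $\|v\|^2\le2B\|v\|_\Sigma$ to the resulting bound on the sum yields $\|v\|_\Sigma\le2B+8e^B\|g\|_{\Sigma^{-1}}$. Given the comparison and the reported objective, the label noise is centered and lies in an interval of length one. Lemma~\ref{lem:conc}(a) and $\log\det\Sigma\le d\log(1+4T)$ complete the proof.
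\end{proof}

\end{document}
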